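# Clustering without Oligarchies: A Characterization of Round Bregman Clustering in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman, Ben-David, Loker and Sabato showed that on well-clusterable data, $k$-means cannot be steered by a small set of added points, an *oligarchy*. We prove a converse.

Consider a deterministic algorithm that clusters finite multisets in an infinite-dimensional normed space. Suppose that it prohibits oligarchies, is local, ignores replication of the data, and keeps its output when two points of a cluster move equally toward each other. We show that it returns a globally optimal clustering, on every input and for every $k$, for a single Bregman divergence that is unique up to scale. The divergences that arise are exactly those satisfying a roundness condition. Adding translation invariance leaves only $k$-means for some inner product.

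In each finite dimension $d\ge2$ we prove a weaker conclusion: all outputs are fixed points of Lloyd's method for one round divergence.

## 1 Introduction

Which clustering algorithms prohibit oligarchies? Ackerman, Ben-David, Loker and Sabato [4] studied this question one method at a time. They found that $k$-means and its relatives resist small added sets, while the common linkage methods do not. Their wider aim was to let a user choose an algorithm by listing the behavior it should have. That aim calls for a theorem in the opposite direction, one that starts from the behavior and identifies the algorithm.

We give such a theorem for Bregman clustering [7], the family that generalizes $k$-means by replacing the squared distance with the divergence of a convex function. We combine the prohibition of oligarchies with three other properties of the output partition. None of the four mentions cluster centers, an objective function, continuity or geometric symmetry. They nevertheless determine an objective, and when the dimension is unbounded they force the algorithm to minimize it exactly.

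The proof uses small sets as measuring devices. Since a light point cannot disturb the heavy clusters, the cluster it joins shows which one the algorithm regards as closer. These comparisons determine a convex function. Further experiments with light points show that the algorithm can switch between two partitions only where their costs are equal. Global optimality follows from this.

Section 2 discusses earlier work, Section 3 gives the definitions, and Section 4 states the results. Section 5 derives the objective from the properties. Section 6 proves the converse and shows that the prohibition of oligarchies cannot be dropped.

## 2 Previous Work

After Kleinberg's impossibility theorem [11], characterizations by input-output behavior were found for single linkage [16, 8] and for linkage-based methods [2]. Our locality property comes from [2]. The taxonomies in [3, 1, 4] list properties of $k$-means, but do not show that these properties determine it.

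Kłopotek and Kłopotek [12] proposed *centric consistency*, in which a cluster is shrunk toward its mean, as a substitute for Kleinberg's consistency that suits $k$-means. Our pair consistency is a relative of this property. The move it uses is the Pigou–Dalton transfer [9].

The closest characterization we know is due to Banerjee, Guo and Wang [6]. Under smoothness assumptions, they show that Bregman divergences are the only losses whose expectation is always minimized by the mean. That result, like the axiomatization in [14], starts from a numerical objective. Here the existence of an objective, its smoothness, and the optimality of the output are all conclusions.

Two ideas come from social choice and decision theory. The prohibition of oligarchies plays the role of the Archimedean axiom in Young's characterization of scoring rules [15]. The rescaling of separating hyperplanes at the end of Lemma 5.5 follows Gilboa and Schmeidler [10], who assume a diversity condition where we have to prove nondegeneracy. Our roundness condition is related to the convex functions with round sections studied in [13].

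## 3 Notation and Definitions

Let $E$ be a real normed space, with closed balls $B(x,r)$. The main example is the space of finitely supported sequences with the Euclidean norm. An algorithm on this space accepts data with any number of features.

A *data set* $X$ is a nonempty finite multiset in $E$, with size $|X|$ and mean $\mu(X)$. Its distinct points are its *locations*, and $+$ denotes multiset union. A *$k$-clustering* splits $X$ into $k$ nonempty clusters, no two of which share a location. An *algorithm* $\mathcal A$ is any function that returns a $k$-clustering $\mathcal A(X,k)$ whenever $X$ has at least $k$ locations.

Following [4], a clustering is *$\alpha$-separable* if every between-cluster distance exceeds $\alpha$ times every within-cluster distance. It is *$\beta$-balanced* if no cluster holds more than a $\beta$ fraction of the points. Our first property is an exact, two-cluster form of the robustness studied in [4].

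**Definition 3.1 (Prohibits Oligarchies).** For all $\beta<1$ and $r\ge1$ there are $\alpha\ge1$ and $\delta>0$ with the following property. Suppose that $Y$ has an $\alpha$-separable, $\beta$-balanced 2-clustering $C$, that $0\le|O|\le\delta|Y|$, and that $\operatorname{diam}(Y+O)\le r\operatorname{diam}(Y)$. Then the restriction of $\mathcal A(Y+O,2)$ to $Y$ is $C$.

**Definition 3.2 (Local).** If $C'$ is a nonempty set of clusters of $\mathcal A(X,k)$, then $\mathcal A(\bigcup C',|C'|)=C'$.

**Definition 3.3 (Replication Invariant).** Multiplying all multiplicities by the same positive integer does not change how the locations are partitioned.

**Definition 3.4 (Pair Consistent).** Let $x,y$ be two points of one cluster of $\mathcal A(X,k)$, and let $0\le t\le\frac12$. Replace them in that cluster by $x+t(y-x)$ and $y+t(x-y)$. The result is a clustering, and it is the output on the modified data.

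An algorithm with all four properties is *admissible*.

A *potential* is a strictly convex function $\varphi:E\to\mathbb R$ that is differentiable on every finite-dimensional subspace. Let $\ell_x$ be its tangent affine function at $x$. Its *Bregman divergence* is $D(z,x)=\varphi(z)-\ell_x(z)$. The cost of a clustering $C$ is
$$\sum_i\sum_{z\in C_i}D(z,\mu(C_i))=\sum_{z\in X}\varphi(z)-V(C),\qquad V(C)=\sum_i|C_i|\,\varphi(\mu(C_i)).$$
For $\varphi(x)=\langle x,x\rangle$ this is the $k$-means cost. A clustering is *$\varphi$-optimal* if it has least cost among $k$-clusterings. It is *$\varphi$-stable*, or a fixed point of Lloyd's method, if $\ell_{\mu(C_i)}(z)\ge\ell_{\mu(C_j)}(z)$ for all $i,j$ and all $z\in C_i$.

**Definition 3.5 (Round).** A potential is *round* if there is $c\in(0,\frac12]$ such that $D(z,x)\le D(z,y)$ whenever $\|z-x\|\le c\|x-y\|$.

Every divergence lying between two positive multiples of $\|z-x\|^2$ is round; this is the similarity condition of [5]. On a compact box in the open positive orthant, the Kullback–Leibler and Itakura–Saito divergences agree with divergences of this kind.

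For a round potential, let $G(x,y)$ be the dual norm of the linear part of $\ell_x-\ell_y$. The function $\ell_x-\ell_y$ equals $D(x,y)$ at $x$ and $-D(y,x)$ at $y$, and it is nonnegative on $B(x,c\|x-y\|)$. Hence
$$c\|x-y\|\,G(x,y)\le D(x,y)\le D(x,y)+D(y,x)\le\|x-y\|\,G(x,y).\tag{1}$$
In particular, $D(x,y)\ge cD(y,x)$.

## 4 Main Results

The main theorem describes the admissible algorithms up to the way they break ties.

**Theorem 4.1.** *Let $E$ be infinite-dimensional.*

*(a) For every admissible $\mathcal A$ there is a round potential $\varphi$ such that $\mathcal A(X,k)$ is $\varphi$-optimal for all $X$ and $k$. Its divergence is unique up to a positive factor.*

*(b) For every round potential $\varphi$, some admissible algorithm always returns a $\varphi$-optimal clustering.*

The oligarchy property concerns only two well-separated clusters. The conclusion covers every $k$ and every data set, however poorly clusterable. The first half of the proof also works in finite dimension.

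**Theorem 4.2.** *Let $\dim E\ge2$ and let $\mathcal A$ be admissible. There is a round potential $\varphi$ for which every output of $\mathcal A$ is $\varphi$-stable. Any potential for which all outputs are stable has the same divergence, up to a positive factor.*

We do not know whether global optimality is forced when $\mathcal A$ is defined only in a fixed finite dimension.

**Corollary 4.3.** *Let $E$ be infinite-dimensional, and let $\mathcal A$ be admissible and commute with translations. Then $\mathcal A$ always returns an optimal $k$-means clustering for one inner product, whose norm $|\cdot|$ is equivalent to $\|\cdot\|$. If in addition $\mathcal A(X,2)$ joins the closest pair whenever $X$ is three distinct points with a unique closest pair, then $|\cdot|$ is a multiple of $\|\cdot\|$.*

*Proof.* The outputs are also stable for $\varphi(\cdot+v)$, so uniqueness gives $D(z+v,x+v)=t(v)D(z,x)$. The factor $t$ is multiplicative and continuous on lines, so $t(se)=\exp(\gamma s)$ on a line $\mathbb Re$. The second derivative of $\varphi$ on this line, as a measure, therefore has density proportional to $\exp(\gamma s)$. If $\gamma\ne0$, then $D(0,se)/D(se,0)$ is unbounded, contrary to (1). So $t\equiv1$.

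Subtract $\ell_0$ from $\varphi$, and let $b(v,z)$ be the derivative of $\varphi$ at $v$ in direction $z$. Then $\varphi(z+v)=\varphi(z)+\varphi(v)+b(v,z)$. Thus $b$ is symmetric, hence bilinear, and $\varphi(v)=\frac12b(v,v)=:|v|^2$. Roundness at $z=0$ gives $|x|\le|y|$ whenever $\|x\|\le\frac c2\|y\|$, so the norms are equivalent.

For the last claim, let $0<\|u\|<\|v\|$. After possibly negating $u$, we have $\|v-u\|\ge\|v\|$. On $\{0,u,v\}$ the algorithm then joins $0$ and $u$, so $|u|\le|v|$. By homogeneity the norms are proportional. □

The Euclidean geometry of $k$-means is thus a consequence of its behavior. For example, the sequence spaces $\ell^p$ with $p\neq2$ carry no translation-invariant admissible algorithm.

**Proposition 4.4.** *If $\dim E\ge2$, there is a local, replication invariant, pair consistent algorithm that is not $\varphi$-optimal for any potential $\varphi$.*

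## 5 Methods that Prohibit Oligarchies

Throughout this section $\mathcal A$ is admissible. By replication invariance we may give points positive rational weights. We write $[w,x]$ for an *atom* of weight $w$ at $x$.

### 5.1 Pooling and light points

To *pool* a part of a cluster is to replace it by one atom with the same weight and mean. The part may contain rational fractions of atoms.

**Lemma 5.1.** *Pooling a part of an output cluster preserves the output. Distinct clusters of an output have disjoint convex hulls.*

*Proof.* Replicate so that the part consists of unit points. Suppose $j$ of them are at $a$ and another is at $b$. Pair the latter with each of the $j$ points in turn, each time moving both by $(b-a)/(j+1)$ toward each other. All $j+1$ points end at their mean. Induction gives the first claim.

A pair move can place a point anywhere on the segment between two points of a cluster. So after replication, any given point of the cluster's hull can be made one of its locations. Two intersecting hulls would then yield clusters that share a location. □

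**Lemma 5.2.** *Let $Y_m$ consist of $n\ge k$ atoms whose weights have positive limits and whose positions have distinct limits. Let the sets $O_m$ be uniformly bounded, with $|O_m|\to0$. For large $m$, every cluster of $\mathcal A(Y_m+O_m,k)$ contains an atom of $Y_m$.*

*Proof.* Otherwise, along a subsequence, one cluster contains none of these atoms and another contains a fixed set of at least two. By locality, discard all other clusters. In that set, choose an atom whose limit is an extreme point of the hull of the set's limits, and pool the rest of the set. The output now joins two atoms with positive limiting weights and distinct limiting positions, while the remaining weight tends to zero. This contradicts Definition 3.1. □

### 5.2 Recovering the divergence

Fix a subspace $F\subseteq E$ of finite dimension at least two. All points in Lemmas 5.3–5.5 lie in $F$.

Let $x,y,z$ be distinct. For small $\varepsilon$, Lemma 5.2 shows that $\mathcal A([1,x]+[1,y]+[\varepsilon,z],2)$ joins $z$ to exactly one of $x$ and $y$. Fix a nonprincipal ultrafilter on $\{1,\frac12,\frac13,\dots\}$. Write $x\prec_zy$ if the set of $\varepsilon$ for which $z$ joins $x$ belongs to the ultrafilter. Write $x<_zy$ if $u\prec_zv$ for all $(u,v)$ near $(x,y)$. This is an open condition on $(x,y)$.

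**Lemma 5.3.**

*(a) The relation $\prec_z$ is a linear order on $F\setminus\{z\}$.*

*(b) If $x\prec_zy$, then $(x,y)$ is a limit of pairs with $x'<_zy'$.*

*(c) There is $c\in(0,\frac12]$, independent of $F$, such that $x<_zy$ whenever $0<\|z-x\|\le c\|x-y\|$.*

*(d) If $C,C'$ are distinct clusters of an output and $z\in C$, then $\mu(C')<_z\mu(C)$ does not hold.*

*Proof.* (a) Cluster three unit atoms and $[\varepsilon,z]$ with $k=3$. For small $\varepsilon$ the atoms are separated and $z$ joins one of them. By locality it also joins that atom when either of the others is removed. So $\prec_z$ has no 3-cycle.

(b) We first show that $x'<_zx$ if $x'$ lies strictly between $z$ and $x$. Take $(u',u)$ near $(x',x)$. Spread $[1,u']$ evenly over the vertices of a small full-dimensional simplex of fixed shape and size, with mean $u'$. Add $[1,u]$ and $[\varepsilon,z]$. For small $\varepsilon$, Definition 3.1 keeps the vertices together and apart from $u$. If $(u',u)$ is close enough to $(x',x)$, the segment from $z$ to $u$ meets the simplex. So $z$ joins the simplex by Lemma 5.1, and pooling gives $u'\prec_zu$.

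Now let $x\prec_zy$. Move $x$ slightly toward $z$, to $x'$, and move $y$ slightly away from $z$, to $y'$. Then $u\prec_zx\prec_zy\prec_zv$ for all $(u,v)$ near $(x',y')$.

(c) Take $\alpha$ from Definition 3.1 with $\beta=\frac23$ and $r=1$, and put $c=1/(\alpha+2)$. For $(u,v)$ near $(x,y)$, the clustering $\{u,z\},\{v\}$ is $\alpha$-separable. Apply the definition with $O$ empty.

(d) Suppose that $\mu(C')<_z\mu(C)$. Keep only $C$ and $C'$. Pool $C'$ into an atom $q'$, and pool all of $C$ except $[\varepsilon,z]$ into an atom $q$. On $q+q'+[\varepsilon,z]$, the point $z$ joins $q$. The atom $q$ lies on the ray from $z$ through $\mu(C)$, just beyond $\mu(C)$.

Fix $x$ slightly before $\mu(C)$ on this ray, and $y$ slightly beyond $\mu(C')$ on the ray from $z$ through $\mu(C')$. Then $y\prec_zx$. Take a small $\varepsilon$ that witnesses this, and cluster $q+q'+[1,x]+[1,y]+[\varepsilon,z]$ with $k=4$. By Lemma 5.2, $z$ joins exactly one of the four other atoms. Disjointness of hulls excludes $q$ and $y$, and locality excludes $q'$ and $x$. □

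**Lemma 5.4.** *There are a dense set $S\subseteq F$ and nonconstant affine functions $h_{xy}=-h_{yx}$, for distinct $x,y\in S$, such that:*

*(i) $x<_zy$ implies $h_{xy}(z)\ge0$. In particular, $h_{xy}>0$ in the interior of $B(x,c\|x-y\|)$.*

*(ii) For distinct $x,y,w\in S$, some nontrivial nonnegative combination of $h_{xy},h_{yw},h_{wx}$ vanishes.*

*Proof.* Fix a countable dense set $Z\subseteq F$. For each $z\in Z$, the pairs that are comparable under $<_z$ form an open dense set, by Lemma 5.3(b). Baire's theorem in $F^{\mathbb N}$ gives a dense sequence $S$ in which every pair is comparable under $<_z$ for every $z\in Z$.

Fix $x,y\in S$. Add to $[1,x]+[1,y]$ finitely many light points from the sets $\{z:x<_zy\}$ and $\{z:y<_zx\}$, and take $k=2$. As the light weights tend to zero, the cluster means tend to $x$ and $y$. By Lemma 5.3(d), the points from the first set eventually join $x$, and the others join $y$. So the two sets have disjoint convex hulls. Both are nonempty by Lemma 5.3(c). A separating affine function gives (i).

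If $z\in Z$ and $h_{xy}(z)>0$, then $x<_zy$. By Lemma 5.3(a) and the density of $Z$, the three functions in (ii) are nowhere all positive and nowhere all negative. Their linear extensions to $\mathbb R\times F$ are therefore nowhere all positive. Gordan's theorem of the alternative gives (ii). □

**Lemma 5.5.** *There are affine functions $\ell_x$, $x\in S$, such that $\ell_x-\ell_y$ is a positive multiple of $h_{xy}$ for all distinct $x,y\in S$.*

*Proof.* Use a Euclidean norm $|\cdot|$ on $F$. Property (i) holds for it with some constant $c_0\le\frac12$. We begin with the following claim.

(∗) *If a two-dimensional space $\Pi$ of affine functions contains $h_{xy}$, then there is a unit vector $\nu$ such that $h_{xu}\notin\Pi$ whenever $|u-x|\le c_0^2|x-y|$ and $|\langle u-x,\nu\rangle|<c_0|u-x|$.*

Write $\Pi=\operatorname{span}(h_{xy},g)$, where $g(x)=0$ and $\nu=\nabla g$ is a unit vector. Suppose that $h_{xu}\in\Pi$, scaled to have unit gradient. The coefficient of $h_{xy}$ in it is $h_{xu}(x)/h_{xy}(x)$. By (i), $0<h_{xu}(x)\le|u-x|$ and $h_{xy}(x)\ge c_0|x-y||\nabla h_{xy}|$. So the component of $\nabla h_{xu}$ orthogonal to $\nu$ has length at most $c_0$. Using (i) again,
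$$2c_0|u-x|\le h_{xu}(x)-h_{xu}(u)\le|\langle u-x,\nu\rangle|+c_0|u-x|.$$
This proves (∗).

*Nondegeneracy.* We show that $h_{xy}$ and $h_{wy}$ are not proportional when $x\ne w$. Suppose instead that for some $y$ and $h$, the set $N=\{u\in S:h_{uy}\in\mathbb R_{>0}h\}$ has two elements. Since $h$ is positive on $N$ and negative at $y$, we have $\rho=\inf_{u\in N}|u-y|>0$.

Take distinct $x,w\in N$, and take $u\in S\setminus N$ with $u\neq y$ and $|u-x|<c_0|u-w|$. By (ii), the plane $\Pi=\operatorname{span}(h,h_{uy})$ contains $h_{xu}$ and $h_{wu}$. These two functions are independent, since only the first has a zero on the segment from $x$ to $u$. By (ii) again, $h_{xw}\in\Pi$. Now $h_{xw}$ has opposite signs at $x$ and $w$, and $h$ does not. So $\Pi=\operatorname{span}(h,h_{xw})$, which does not depend on $u$.

For each $x\in N$, choose $w$ to be the farther of two fixed elements of $N$. By (∗), there are a radius $r_0>0$ independent of $x$, and a unit vector $\nu$, such that $N$ contains every $u\in S$ with $|u-x|<r_0$ and $|\langle u-x,\nu\rangle|<c_0|u-x|$. Since $\dim F\ge2$, some unit vector $v$ has $|\langle v,\nu\rangle|=c_0/2$ and $\langle v,y-x\rangle\ge c_0|y-x|/2$. For a fixed positive $r<\min(r_0,c_0\rho)$,
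$$|x+rv-y|^2\le|x-y|^2-r(c_0\rho-r).$$
Choose $x$ with $|x-y|$ close to $\rho$, and then $u\in S$ close to $x+rv$. This contradicts the definition of $\rho$.

*Rescaling.* All three coefficients in (ii) are now positive. Fix $b\in S$. Define $\rho_{xy}>0$ by requiring $h_{xb}-\rho_{xy}h_{yb}$ to be a positive multiple of $h_{xy}$. Then $\rho_{yx}=1/\rho_{xy}$.

If $h_{xb},h_{yb},h_{wb}$ are independent, the dependence in (ii) gives $\rho_{xy}\rho_{yw}\rho_{wx}=1$. If they span a plane, (∗) gives $u$ with $h_{ub}$ outside that plane. Multiplying the identities for the triples $xyu$, $ywu$ and $wxu$ gives the same equation. Hence $\rho_{xy}=s_y/s_x$ for some positive numbers $s_x$. Take $\ell_b=0$ and $\ell_x=s_xh_{xb}$. □

*Proof of Theorem 4.2.* On $F$, put $\varphi=\sup_{x\in S}\ell_x$. This convex function equals $\ell_x(x)$ at each $x\in S$, so it is finite everywhere. For $x\notin S$, define a supporting function $\ell_x$ as a limit of functions $\ell_{x_m}$ with $x_m\in S$ and $x_m\to x$. For all $x,y\in F$ we then have
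$$\ell_x\ge\ell_y\quad\text{on }B(x,c\|x-y\|).\tag{2}$$

*Differentiability.* Suppose that $\varphi$ has one-sided derivatives $a_-<a_+$ at $p$ along a direction $e$. Let $x=p-re$, $y=p+(2r/c)e$ and $z=p+re$. As $r\downarrow0$, we have $\ell_y(z)-\ell_x(z)=(a_+-a_-)r+o(r)$, contrary to (2). So $\varphi$ is differentiable, and $\ell_x$ depends continuously on $x$.

*Strict convexity.* Suppose that the closed set $H=\{\varphi=\ell_x\}$ has two points. It is not all of $F$, by Lemma 5.5. Take a boundary point $p$ of $H$, another point $w\in H$, and $y\notin H$ very near $p$. By (2), $\ell_y-\ell_w$ is nonnegative around $p$. It is at most $0$ at $p$, since $\ell_w=\ell_x$. So it vanishes identically, which puts $y$ in $H$, a contradiction.

*Stability.* Let $x,y,z$ be distinct, with $\ell_y(z)>\ell_x(z)$. We claim that $y<_zx$. Otherwise Lemma 5.3(b) gives $u,v\in S$ arbitrarily near $x,y$ with $u<_zv$. Then $\ell_u(z)\ge\ell_v(z)$, contrary to continuity. Lemma 5.3(d) now shows that all outputs on $F$ are $\varphi$-stable.

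*Uniqueness.* Suppose the outputs are also stable for a potential with tangents $\ell'_x$. If $\ell'_x(z)>\ell'_y(z)$, then a light point $z$ added to $[1,x]+[1,y]$ joins $x$, so $\ell_x(z)\ge\ell_y(z)$. The same holds with $x$ and $y$ exchanged. Hence $\ell'_x-\ell'_y=t_{xy}(\ell_x-\ell_y)$ with $t_{xy}>0$. No three tangents are collinear, since each is strictly the largest somewhere. Summing around a triangle shows that $t_{xy}$ is constant.

Finally, scale the divergences on all finite-dimensional subspaces containing a fixed plane so that they agree on that plane. By uniqueness they define one function $D$ on $E\times E$. The potential $D(\cdot,0)$ is round by (2). □

### 5.3 Probing with small sets

Now let $E$ be infinite-dimensional, and let $\varphi$ be given by Theorem 4.2. We want to prove optimality for a data set with $n_0$ locations and $k\ge2$. Fix a subspace $F$ that contains it and has finite dimension $d\ge4^{n_0+1}$. All states below have $n\le2n_0+1$ atoms, so $d\ge2^{n+1}$.

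A *state* is a list of $n$ atoms $[w_i,x_i]$ with positive real weights and distinct positions in $F$. We identify it with the vector $(w_i,w_ix_i)_{i\le n}\in(\mathbb R\times F)^n$. It is *rational* if its weights are. The *type* of a rational state is the $k$-partition of $\{1,\dots,n\}$ that $\mathcal A$ returns on it.

Let $z^{[i]}$ be the vector with $(1,z)$ in slot $i$ and zeros elsewhere. Pooling $[\varepsilon,z]$ into atom $i$ adds $\varepsilon z^{[i]}$ to the state. We write $R(i)$ for the block of a partition $R$ that contains $i$, and $V_R(p)$ for the value $V$ of $R$ at the state $p$.

Fix a state $p$. For a nonempty set $I$ of indices, let $\mu_I$ be the mean of those atoms, and let $\ell_I=\ell_{\mu_I}$. Choose $e\in F\setminus\{0\}$ along which every $\ell_I$ is constant, and put $y=x_1+te$ with $t>0$. By strict convexity, $\ell_y$ increases along $e$. By (1), $D(x_i,y)\ge cD(y,x_i)$, which tends to infinity with $t$. So for large $t$,
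$$\ell_y(x_i)<\ell_I(x_i)\quad\text{for all }i,I.\tag{3}$$
Choose a rational $W$ so large that (3) still holds when $y$ is replaced by the mean of $[W,y]$ together with any set of the atoms. We call $[W,y]$ a *reservoir*, give it index $0$, and set $\ell_{\{0\}}=\ell_y$. By sliding a point along $e$, we can give $\ell_y$ any value there without changing any other $\ell_I$.

**Lemma 5.6.** *Fix $z_1,\dots,z_m\in F$. Let $X$ be a rational state close enough to $p$, and let $Y$ be an atom close enough to the reservoir. Let $O$ consist of $m$ light enough atoms, close enough to $z_1,\dots,z_m$.*

*Then $\mathcal A(X+Y+O,k+1)$ partitions the atoms of $X+Y$ as $R\cup\{\{0\}\}$ for some $k$-partition $R$. The $j$th light atom joins one of these blocks that maximizes $\ell_I(z_j)$. If each light atom that does not join $Y$ is pooled into an atom of its block, and $Y$'s cluster is removed, the resulting state has type $R$.*

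*The same holds with $k$ clusters and no reservoir.*

*Proof.* By Lemma 5.2, every cluster contains an atom of $X+Y$. So some cluster has its mean near some $\mu_I$. By (3), the choice of $W$, and stability, no atom of $X$ joins $Y$. Stability and continuity give the assignment of the light atoms. Locality and pooling give the statement about the type. The argument without a reservoir is the same. □

Call a set $J$ of indices *distinguished* at $p$ if $\mu_I\ne\mu_J$ for all nonempty $I\ne J$. Then $\ell_J(\mu_J)>\ell_I(\mu_J)$ for all such $I$. Sliding $\mu_J$ along $e$ gives a point $z_J$ with
$$\ell_J(z_J)>\ell_y(z_J)>\ell_I(z_J)\quad\text{for all nonempty }I\subseteq\{1,\dots,n\},\ I\ne J.\tag{4}$$

**Lemma 5.7.** *Let $J$ be distinguished at $p$, and let $i\in J$. For rational $X$ near $p$, $z$ near $z_J$, and small rational $\varepsilon>0$: if $X$ has type $Q$ and $J\in Q$, then $X+\varepsilon z^{[i]}$ has type $Q$.*

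*Proof.* Apply Lemma 5.6 with $O=[\varepsilon,z]$. If $J\notin R$, the light atom joins the reservoir, so $X$ has type $R\ne Q$, which is false. Thus $J\in R$, and the light atom joins $J$. By locality, $R\setminus\{J\}$ and $Q\setminus\{J\}$ are both the output on the atoms of $X$ outside $J$. So $R=Q$. Now pool the light atom into atom $i$. □

Let $M$ be the open set of states whose positions are affinely independent.

**Lemma 5.8.** *Every rational state of type $Q$ is a limit of rational states of type $Q$ in $M$.*

*Proof.* In a given open neighborhood of the state, take a rational state of type $Q$ whose affine hull has the largest dimension. Suppose that a set $I$ splits a block, say $i\in I$, $j\notin I$ and $Q(i)=Q(j)$. By two poolings we can exchange a small equal weight between atoms $i$ and $j$. This moves $\mu_I$ and fixes all block means. After finitely many small exchanges, no set that splits a block has the same mean as a block. Small exchanges do not lower the dimension.

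Call an atom *dependent* if it lies in the affine hull of the others, and suppose that such atoms exist. The block means are distinct by Lemma 5.1. Among the blocks that contain a dependent atom, choose $J$ whose mean is an extreme point of the hull of their means.

We claim that $J$ is distinguished. Otherwise some union of other blocks has mean $\mu_J$. This is an affine dependence, so all atoms of those blocks are dependent, which contradicts the choice of $J$.

Apply Lemma 5.7 to a dependent atom of $J$, with $z$ outside the affine hull of the state. The type stays $Q$ and the dimension rises, a contradiction. □

Let $T_R$ be the closure in $M$ of the rational states of type $R$. These finitely many sets cover $M$.

At $p\in M$, every nonempty set of indices is distinguished. Let $K_R$ be the set of vectors $\sum_i\varepsilon_iz_i^{[i]}$ in which every $\varepsilon_i>0$ and $z_i$ lies in a small open ball around $z_{R(i)}$. This is an open convex cone. Applying Lemma 5.7 one atom at a time gives a convex neighborhood $U$ of $p$ such that
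$$q\in T_R\cap U\ \Longrightarrow\ \text{all rational states in }(q+K_R)\cap U\text{ have type }R.\tag{5}$$
The open set in (5) therefore lies in $T_R$ and meets no other $T_{R'}$.

### 5.4 The cost of the output has no jumps

A *jump* is a state $p\in T_P\cap T_Q$ with $V_P(p)\ne V_Q(p)$. Partitions $P$ and $Q$ are *linked* if the graph that joins indices sharing a block of $P$ or of $Q$ is connected.

**Lemma 5.9.** *Suppose there is a jump with $n_0$ atoms. Then for some $n\le2n_0+1$ and $k\ge2$ there is a connected open $U\subseteq M$ in which exactly two types $P,Q$ occur, where $P,Q$ are linked and $V_P\ne V_Q$ throughout $U$.*

*Proof.* *Reduction to two types.* Choose a threshold between the two values at the jump, different from the value of every partition there. On a small neighborhood $U$, each partition stays above the threshold (*high*) or below it (*low*). Let $\Gamma$ be the set of points of $U$ that lie in $T_R$ for both a high $R$ and a low $R$. Then $U\setminus\Gamma$ is the disjoint union of two open sets: the points that lie only in high sets $T_R$, and the points that lie only in low ones.

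Choose $p\in\Gamma$ lying in the fewest sets $T_R$. Shrink $U$ around $p$ so that it meets only these sets and satisfies (5). Every point of $\Gamma\cap U$ then lies in all of them.

Let $P$ be low and $Q$ high, with $p\in T_P\cap T_Q$. Take a small $u\in K_P$. By (5), $p-u\notin T_P$, so there is a small ball $B$ around $p$ such that $B-u$ misses $T_P$. For $q\in B\setminus T_P$, the segment from $q-u$ to $q$ also misses $T_P$, again by (5). The union of $B-u$ and these segments is connected and misses $\Gamma$. It contains points of $p+K_Q$. Hence the points of $B\setminus T_P$ lie only in high sets.

A second low type $P'$ at $p$ would occupy $(p+K_{P'})\cap B$, which is impossible. So $P$ is the only low type in $U$. Symmetrically, $Q$ is the only high type.

*Linking the types.* Delete the atoms of all blocks common to $P$ and $Q$, and reduce $k$ accordingly. By locality, we still have a jump $p$ near which only two types occur. They now have no common block.

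Take $X$ in a small ball around $p$. Add an atom near the reservoir, and for each $J\in P$ add a light atom near $z_J$. Cluster these extended states into $k+1$ clusters. In Lemma 5.6, $R$ is the type of a state near $p$, so $R$ is $P$ or $Q$. By (4), only two extended types are possible:

- $P^+$, in which each light atom joins its block $J$;
- $Q^+$, in which all light atoms join the reservoir.

These types are linked, since the reservoir's block in $Q^+$ meets every block of $P^+$. Both occur. If $X$ has type $P$, Lemma 5.6 rules out $Q^+$. If $X\in p+K_Q$ and the light atoms are light enough, it rules out $P^+$. Moreover, $V_{P^+}-V_{Q^+}$ is close to $V_P(p)-V_Q(p)\ne0$.

The extended weights and positions range over a connected open set. Removing the affinely dependent ones, an algebraic set of codimension at least two, leaves it connected and leaves both types present. □

**Lemma 5.10.** *No set $U$ as in Lemma 5.9 exists. Hence there is no jump with $n_0$ atoms.*

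*Proof.* Since $U$ is connected, $\Gamma=T_P\cap T_Q\cap U$ is nonempty. Work near one of its points, and fix $u\in K_Q$. By (5), each nearby line parallel to $u$ passes from outside $T_Q$ to outside $T_P$, and so meets $\Gamma$. Also, no two points of $\Gamma$ differ by a vector of $K_Q$. So $\Gamma$ is locally a Lipschitz graph of dimension $n(d+1)-1$. Since $P,Q$ are linked and $k\ge2$, they have no common block.

*Step 1: a generic piece of $\Gamma$.* For $q\in\Gamma$, with gradients taken on $F$, let
$$\Lambda(q)=\Big\{\lambda\in\mathbb R^{P\cup Q}:\ \sum_I\lambda_I=0,\ \sum_I\lambda_I\nabla\varphi(\mu_I)=0\Big\}.$$
We claim that on some nonempty relatively open $\Gamma_0\subseteq\Gamma$, either $\Lambda=0$, or $\Lambda$ is spanned by a vector that is positive on $P$ and negative on $Q$.

Pass to an open piece on which $\dim\Lambda$ is constant, and suppose it is positive. On a smaller piece choose a continuous nonzero $\lambda(q)\in\Lambda(q)$. If $\dim\Lambda\ge2$, choose it with one prescribed coordinate equal to zero. Shrink again so that each coordinate has constant sign.

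Suppose that for some atom $i$, the numbers $\lambda_{P(i)}$ and $\lambda_{Q(i)}$ have nonnegative product and are not both zero. Fix $\lambda$, $w_i$ and the other atoms. Up to sign, the map $x_i\mapsto\sum_I\lambda_I\nabla\varphi(\mu_I)$ is strictly monotone, so it has at most one zero. Thus $q\mapsto(\lambda(q),w_i,\text{the other atoms})$ is a continuous injection into a space of dimension $n(d+1)-d+2k$. This is less than $\dim\Gamma$, contradicting invariance of domain.

So for every $i$, the two numbers have opposite signs or both vanish. Linkedness gives the claimed sign pattern, up to negating $\lambda$. No coordinate vanishes, so $\dim\Lambda=1$. This proves the claim.

On $\Gamma_0$, consider the vectors $a=(\ell_I(z))_{I\in P\cup Q}$ for $z\in F$, up to adding a common constant. They fill either the whole space or a hyperplane $\sum_I\lambda_Ia_I=\text{const}$. Call a block *top* in its partition at $z$ if it maximizes $\ell_I(z)$. We obtain two facts.

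(A) For each $i$ there is a $z$ at which $\ell_{P(i)}=\ell_{Q(i)}$ and all other blocks of $P\cup Q$ have smaller values.

(B) If $i,j$ share a block of $P$ or $Q$, there is a $z$ at which the top blocks of $P$ are exactly $P(i),P(j)$, the top blocks of $Q$ are exactly $Q(i),Q(j)$, and the two top values differ.

Only the hyperplane case needs proof. For (A), set the two values to zero. The other coefficients $\lambda_I$ include both signs, so the equation can be met with all other values negative. For (B), say that $P(i)=P(j)$. Choose values with the required top blocks, and shift all $Q$-values together to meet the equation. If the top values coincide, lower the value of another $P$-block and shift again.

*Step 2: a normal vector.* Take $o\notin T_P$ very near a point of $\Gamma_0$, and let $q$ be a point of $T_P$ nearest to $o$ in Euclidean distance. Then $q\in\Gamma_0$. Put $\psi(v)=\langle o-q,v\rangle$. If $q+\varepsilon v\in T_P$ for arbitrarily small $\varepsilon>0$, then $\psi(v)\le0$.

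Let $\psi_i(z)=\psi(z^{[i]})$. These functions are affine, and they are not all zero. By replication invariance, $(1\pm\varepsilon)q\in T_P$. Therefore
$$\sum_iw_i\psi_i(x_i)=\psi(q)=0.\tag{6}$$

From now on, all tangents and reservoirs are taken at $q$. Set $P(0)=Q(0)=\{0\}$, $z^{[0]}=0$ and $\psi_0=0$. We claim that
$$\psi_i(z)\le\psi_j(z)\quad\text{if }P(i)\text{ is the only top block of }P\text{ and }Q(j)\text{ is the only top block of }Q\text{ at }z.\tag{7}$$
This holds both without a reservoir and with the block $\{0\}$ added to both partitions.

To see this, let $X$ be a state of type $P$ near $q$. Apply Lemma 5.6 to $X-\varepsilon z^{[j]}$ and the light atom $[\varepsilon,z]$. The resulting $R$ is the type of a state in $U$, so it is $P$ or $Q$. If it were $Q$, the light atom would join $Q(j)$, and $X$ would have type $Q$. So it is $P$, and $X+\varepsilon(z^{[i]}-z^{[j]})$ has type $P$. Letting $X\to q$ gives (7).

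*Step 3: identifying the normal.* Put $g_i=\ell_{Q(i)}-\ell_{P(i)}$. Take $z$ from (A), and slide it along $e$ until $\ell_y(z)$ equals the common top value. The functions $f_1=\ell_{Q(i)}-\ell_y$ and $f_2=\ell_y-\ell_{P(i)}$ vanish at $z$. Their linear parts are independent: their sum $g_i$ is nonconstant and is constant along $e$, while $f_2$ increases along $e$.

Near $z$, (7) gives $\psi_i\ge0$ where $f_1,f_2>0$, and $\psi_i\le0$ where $f_1,f_2<0$. So $\psi_i$ vanishes on $\{f_1=f_2=0\}$, and therefore
$$\psi_i\in\operatorname{span}(g_i,\ \ell_y-\ell_{P(i)}).$$
Repeat the argument with a reservoir at $y'$, built from a direction $e'$ along which $\ell_y$ and all $\ell_I$ are constant. The first representation shows that $\psi_i$ is constant along $e'$. So in the second, the coefficient of $\ell_{y'}-\ell_{P(i)}$ is zero. Hence $\psi_i=\gamma_ig_i$ for some number $\gamma_i$.

Let $i,j$ share a block, and take $z$ from (B). There is at most one tie among the top blocks, and a small change of $z$ breaks it either way. So (7) gives $\psi_i(z)=\psi_j(z)$. Since $g_i(z)=g_j(z)\ne0$, we get $\gamma_i=\gamma_j$. By linkedness, all $\gamma_i$ equal one number $\gamma\ne0$. Now (6) reads
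$$0=\gamma\sum_iw_ig_i(x_i)=\gamma\,\big(V_Q(q)-V_P(q)\big),$$
a contradiction. □

### 5.5 Global optimality

*Proof of Theorem 4.1(a).* The case $k=1$ is trivial. By Lemma 5.8 and the continuity of $V$, it suffices to treat a rational state $X\in M$. Let $Q$ be any $k$-partition.

Choose one *collector* in each block of $Q$, and let $i^*$ be the collector of $Q(i)$. For $0<t\le1$, pool a fraction $1-t$ of every other atom into its collector:
$$p(t)=X+(1-t)\sum_{i\ne i^*}w_i\big(x_i^{[i^*]}-x_i^{[i]}\big).$$
These states lie in $M$. By Lemma 5.10, $V_R(p(t))$ has the same value $f(t)$ for all $R$ with $p(t)\in T_R$. The sets $T_R$ form a finite closed cover, so $f$ is continuous.

Stability passes to limits. So if $p(t)\in T_R$, then with tangents taken at $p(t)$,
$$\frac{d}{dt}V_R(p(t))=\sum_{i\ne i^*}w_i\big(\ell_{R(i)}(x_i)-\ell_{R(i^*)}(x_i)\big)\ge0.$$
Every sequence $t_m\to t$ has a subsequence along which $p(t_m)$ stays in one $T_R$. Hence all Dini derivatives of $f$ are nonnegative, and $f$ is nondecreasing.

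As $t\to0$, the collectors tend to the distinct means of the blocks of $Q$, and the other weights tend to zero. By Lemma 5.2, the output separates the collectors for small rational $t$. So $f(t)\to V_Q(X)$. The value of the output on $X$ is therefore $f(1)\ge V_Q(X)$.

Uniqueness follows from Theorem 4.2, since optimal clusterings are stable by Lemma 6.1 below. □

## 6 Bregman Methods and Their Limits

### 6.1 Optimal Bregman clustering is admissible

A *fractional clustering* divides the weight of each location among $k$ parts, which may be empty. The value $V$ is defined for it as before.

**Lemma 6.1.** *Let $\varphi$ be a potential, and let $X$ have at least $k$ locations. Every fractional clustering that maximizes $V$ is a $k$-clustering, and it satisfies $\ell_{\mu(C_i)}(z)>\ell_{\mu(C_j)}(z)$ for all $z\in C_i$ and $j\ne i$.*

*Proof.* A maximizer exists by compactness. For a nonempty part, the weighted sum of $\ell_m(z)$ over its points is uniquely maximized when $m$ is the mean, and the maximum is the part's contribution to $V$.

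If a part is empty or two means coincide, we can free a part at no loss. Some location is then not the mean of any part, and moving it to the free part increases $V$. So there are $k$ distinct means.

Suppose that $z$ has weight in $C_i$ and that $\ell_{\mu(C_j)}(z)\ge\ell_{\mu(C_i)}(z)$. Move that weight to $C_j$. If $z=\mu(C_j)$, the move gains strictly with the old centers. Otherwise, updating the mean of $C_j$ gains strictly. Both cases contradict maximality. The strict inequalities also show that no location is split. □

Fix a translation-invariant linear order on $E$, for instance a lexicographic one. Order the finitely supported measures by declaring $\nu>\nu'$ when $\nu-\nu'$ is positive at the largest point of its support. This order respects addition and positive scaling.

By Lemma 6.1, an optimal clustering is determined by its measure $\sum_i[\,|C_i|,\mu(C_i)]$. Let $\mathcal A_\varphi$ return the optimal clustering whose measure is largest. For quadratic $\varphi$, this algorithm commutes with translations.

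**Lemma 6.2.** *For every potential $\varphi$, the algorithm $\mathcal A_\varphi$ is local, replication invariant and pair consistent.*

*Proof.* Both $V$ and the measure add over clusters and scale under replication. This gives the first two properties.

Let a pair move turn $X$ and its output $C$ into $X'$ and $C'$. The clusters of $C$ have disjoint hulls by Lemma 6.1, so $C'$ is a clustering. It has the same value and measure as $C$. The two moved points are complementary mixtures of the original two. So every clustering of $X'$ has the same value and measure as some fractional clustering of $X$. By Lemma 6.1, none has a larger value than $C'$, and none with equal value has a larger measure. □

*Proof of Theorem 4.1(b).* It remains to show that $\mathcal A_\varphi$ prohibits oligarchies when $\varphi$ is round. We first show that for each $r$ there is a constant $L_r$ such that
$$G(u,v)\le L_r\,G(x,y)\quad\text{for all }u,v\in B(x,r\|x-y\|).\tag{8}$$

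If $\|y'-y\|=\frac c2\|x-y\|$, roundness gives $D(y,y')\le D(y,x)$. By (1), $G(y,y')\le2c^{-2}G(x,y)$. The quantity $(D(y,y')+D(y',y))/\|y-y'\|$ increases as $y'$ moves outward along a ray from $y$, and it lies between $2c\,G(y,y')$ and $G(y,y')$. Hence
$$G(y,y')\le c^{-3}G(x,y)\quad\text{whenever }\|y'-y\|\le\tfrac c2\|x-y\|.$$
So we can lengthen the segment from $x$ to $y$ by a factor $1+\frac c2$ while multiplying $G$ by at most $1+c^{-3}$. After a number of steps that depends only on $r$ and $c$, the same inequality at the endpoint $x$ bounds $G(x,u)$ and $G(x,v)$. The triangle inequality gives (8).

Now let $Y$, $O$ and $C=\{C_1,C_2\}$ be as in Definition 3.1. Pick $x\in C_1$ and $y\in C_2$, and put $s=\|x-y\|$ and $G=G(x,y)$. All the data lies in $B(x,3rs)$. Using $x$ and $y$ as centers, (1) and (8) bound the optimal cost by
$$L_{3r}\,(1/\alpha+3r\delta)\,|Y|\,sG.$$

Let $\theta=c/4$ and $\alpha\ge2/\theta$. Suppose that neither optimal mean is within $\theta s$ of $x$. Then each point of $C_1$ is at distance at least $\theta s/2$ from both means. By (1) and (8), the cost is at least
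$$(1-\beta)\,|Y|\,\frac{c\theta}{2L_{4/\theta}}\,sG.$$
These bounds conflict when $\alpha$ is large and $\delta$ is small, in terms of $\beta$, $r$ and $c$ only.

So one optimal mean $m_1$ is within $\theta s$ of $x$. Likewise the other, $m_2$, is within $\theta s$ of $y$. Every $u\in C_i$ then satisfies $\|u-m_i\|\le c\|m_1-m_2\|$. By roundness and Lemma 6.1, $u$ lies in the cluster of $m_i$. □

### 6.2 A limit that admits oligarchies

*Proof of Proposition 4.4.* Take any inner product on $E$ and a nonzero linear functional $f$. Let $\varphi_t(x)=\langle x,x\rangle+tf(x)^2$. Each clustering's value is affine in $t$, and the tie-breaking order does not depend on $t$. So $\mathcal A_{\varphi_t}(X,k)$ is constant for large $t$. Call this clustering $\mathcal A(X,k)$.

Each instance of locality, replication invariance or pair consistency involves only two inputs. So $\mathcal A$ inherits these properties from Lemma 6.2.

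Choose $x\ne y$ and $z$ with $f(x)=f(y)\ne f(z)$. For every $m$, the output $\mathcal A([m,x]+[m,y]+[1,z],2)$ joins $x$ with $y$ and isolates $z$. A single point is thus an oligarchy. For any potential, the cost of this output grows linearly in $m$, while joining $z$ to $x$ costs at most $D(z,x)$. □
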